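# Minimax Rates for Tracking Error Portfolios with Stock-by-Stock Weight Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Caner and Fan (2024) estimate tracking error portfolios of $p$ assets from $T$ observations under one aggregate weight constraint, and obtain $\ell_1$ consistency with $p>T$. We study how far this extends to floors, caps and exclusions on $r$ individual stocks. The model is Gaussian, with finitely many observed factors, an error precision matrix of fixed sparsity and condition number, enough unrestricted assets, and $\ln^5p=O(T)$. Except at one critical condition number, we estimate the minimum tracking error weights with $\ell_1$ error of order
$$\sqrt{\frac{\ln p}{T}}\;\sum_{i=1}^r|v|_{(i)}\Big(\frac ri\Big)^{\theta}.$$
Here $|v|_{(i)}$ is the $i$th largest amount by which the benchmark violates a constraint, and $\theta\in[0,1/2)$ is explicit. This rate is minimax for each benchmark and each list of at most $p/4$ stocks capped at or below their benchmark weights. We also construct distributions that satisfy the assumptions of Caner and Fan, with an intercept, under which a long-only portfolio that excludes one stock has no uniformly consistent estimator when $T=O(p\ln p)$.

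## 1 Introduction

Many funds must stay close to an index that they are not allowed to hold. Closeness is measured by tracking error (TE), the volatility of the return in excess of the index; see Roll (1992) and Jorion (2003).

The restrictions often apply to individual stocks. An ethical mandate sets each holding on a list to zero, and a diversification rule caps the largest positions. Andersson, Bolton and Samama (2016) and Bohn, Goldberg and Ulucam (2022) discuss exclusions in practice. When the index is concentrated, these rules force a few large trades, which the rest of the portfolio must hedge.

Caner and Fan (2024), CF from now on, develop a high-dimensional theory for the portfolios of Bajeux-Besnainou et al. (2011). Their constraint bounds the *total* weight of a set $R$ of assets. They obtain the same $\ell_1$ rate with and without it, and suggest that restrictions may cause no added difficulty. Exclusions are among their motivations, but a zero total permits offsetting positions in the excluded stocks. They also note that their method does not handle a short-sale constraint on every asset. This leads to our question: *does the rate survive when each stock is restricted separately?*

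The answer depends on the benchmark. Theorems 1 and 2 identify, up to constants, the factor by which exclusions and caps multiply the error. It is a rank-weighted sum of the forced trades. It stays bounded when a bounded amount of trading is spread evenly. When the trades are concentrated and the condition number exceeds an explicit threshold, it grows as a power of the length of the list. Theorem 3 shows that binding short-sale constraints can act as such a list.

The closest statistical results are the upper bounds of CF, Callot et al. (2021) and Caner, Medeiros and Vasconcelos (2023), which concern weights given in closed form. Fan, Zhang and Yu (2012) bound risk under gross exposure constraints. Lower bounds are known for sparse precision matrices (Cai, Liu and Zhou, 2016) and for sparse unconstrained weights (Fan, Weng and Zhou, 2019). Our analysis differs in three ways. First, the weights solve a quadratic program with an unknown set of binding constraints, which need not be recoverable. Second, our upper and lower bounds match for a given benchmark and list. Third, the resulting rate can be polynomial in $p$ even though the precision matrix is estimable at rate $\sqrt{\ln p/T}$.

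A separate literature studies how perturbations spread through sparse systems. The decay rate used below is due to Demko, Moss and Smith (1984). Shin, Anitescu and Zavala (2022) prove exponential decay for constrained programs, and the use of exponential weights goes back to Combes and Thomas (1973). Rank-weighted (Lorentz) norms are familiar from harmonic analysis on trees (Cowling, Meda and Setti, 1998). A direct use of decay estimates loses a factor $\ln p$ in our problem. We remove it with a weighted inequality that accounts for undetected links between assets, and a cancellation argument that allows the binding set to be random.

Section 2 gives the model and the estimator. Sections 3 and 4 contain the upper and lower bounds, Section 5 treats short sales, and Section 6 concludes. Proofs are in the Appendix.

## 2 Model

We observe excess returns $y_t\in\mathbb R^p$ and factors $f_t\in\mathbb R^K$ with
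$$y_t=\alpha+Bf_t+u_t,\qquad t=1,\dots,T.$$
Write $\mu=Ey_t$, $\Sigma_y=B\Sigma_fB'+\Sigma_u$, $\Theta=\Sigma_y^{-1}$ and $\Omega=\Sigma_u^{-1}$. We add the intercept to the model of CF because their condition $|1_p'\Theta\mu|\ge cp$ requires it. With $\alpha=0$ and $K$ fixed, their other assumptions give $\mu'\Theta\mu=O(1)$, and hence $|1_p'\Theta\mu|=O(\sqrt p)$.

A *mandate* consists of a benchmark $m$ with $1_p'm=1$, a risk tolerance $\tau\ge0$, a set $R$ of $r\ge1$ assets, and closed intervals $I_j$ for $j\in R$. Put $I_j=\mathbb R$ for $j\notin R$. We assume the constraints are feasible. The target is
$$w^*=\arg\min_w\Big\{\tfrac12(w-m)'\Sigma_y(w-m)-\tau\mu'(w-m):\ 1_p'w=1,\ w_j\in I_j\text{ for all }j\Big\}.\tag{1}$$
This is the objective of CF with $\tau=1/\Xi$, and their assumptions imply $p\tau=O(1)$. The choice $\tau=0$ minimizes TE. An exclusion is $I_j=\{0\}$.

The *forced trade* $v_j$ is the point of $I_j$ nearest to $m_j$, minus $m_j$. The vector $v$ is known to the investor and is supported on $R$.

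We now define the estimator. Let $\hat\mu$ and $\hat\Sigma_f$ be the sample mean of returns and the sample covariance of factors. Let $\hat B$ be the least squares estimator with an intercept, and let $S$ be the residual covariance matrix with divisor $T-K-1$. Put
$$\epsilon=\sqrt{\ln p/T},\qquad\lambda=C_1\epsilon,$$
where $C_1$ is a sufficiently large constant. With $\iota_j$ the $j$th unit vector, column $j$ of $\tilde\Omega$ minimizes $\|a\|_1$ subject to $\|Sa-\iota_j\|_\infty\le\lambda$ (Cai, Liu and Luo, 2011). As in Janková and van de Geer (2017), form
$$\check\Omega=\tilde\Omega+\tilde\Omega'-\tilde\Omega'S\tilde\Omega .$$
Obtain $\hat\Omega$ by setting to zero the off-diagonal entries of $\check\Omega$ of absolute value at most $2\lambda$; compare Ren et al. (2015). If this procedure does not produce a positive definite matrix, take $\hat\Omega=I$. Finally, $\hat w$ solves (1) with $\hat\mu$ and $\hat B\hat\Sigma_f\hat B'+\hat\Omega^{-1}$ in place of $\mu$ and $\Sigma_y$.

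### 2.1 Assumptions

We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_\infty$ for the largest absolute entry. The constants $K$, $C_0$, $\bar s\ge4$ and $q\in(0,1)$ are fixed, with $C_0$ sufficiently large given $K$. Generic positive constants $c,C$ depend only on these and on $C_1$. Let $Z=(1_p,B)$, and let $Z_N$ collect its rows in a set $N$.

**Assumption 1.** The pairs $(f_t,u_t)$ are i.i.d. Gaussian, $f_t$ and $u_t$ are independent, and $Eu_t=0$. Also $\|B\|_\infty,\|\mu\|_\infty\le C_0$, and the eigenvalues of $\Sigma_f$ lie in $[1/C_0,C_0]$.

**Assumption 2.** Each row of $\Omega$ has at most $\bar s$ nonzero entries, and the eigenvalues of $\Omega$ lie in $[(1-q)^2,(1+q)^2]$.

**Assumption 3.** There is a set $N$ with $\mathrm{Eigmin}(Z_N'Z_N)\ge p/C_0$ such that either

(a) $N\cap R=\emptyset$, or

(b) $[w_j^*-\frac1{C_0p},\,w_j^*+\frac1{C_0p}]\subset I_j$ for every $j\in N$.

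**Assumption 4.** $p\to\infty$ and $\ln^5p=O(T)$.

Up to the choice of units, Assumption 2 bounds the condition number by $\{(1+q)/(1-q)\}^2$. Assumption 3 leaves enough assets free to meet the budget and hedge the factors. Version (b) allows a constraint on every asset. The estimator does not use $N$.

Define
$$b=\bar s-2,\qquad\theta=\max\Big\{0,\ \frac12-\frac{\ln(1/q)}{\ln b}\Big\},\qquad\Lambda(v)=\sum_{i=1}^r|v|_{(i)}\Big(\frac ri\Big)^\theta,\tag{2}$$
where $|v|_{(1)}\ge|v|_{(2)}\ge\cdots$. Thus $\theta>0$ exactly when $bq^2>1$. The mandate may change with $p$. All $O_p$ statements are uniform over the distributions that satisfy the stated assumptions.

## 3 TE with Floors and Caps on Individual Stocks

We begin with the errors in the weights and in the risk of $\hat w$.

**Theorem 1.** *Let $bq^2\ne1$ and $\Gamma=\Lambda(v)+p\tau$. Suppose that Assumptions 1, 2 and 4 hold. Suppose also that either Assumption 3(a) holds, or Assumption 3(b) holds and $\Gamma\epsilon\to0$. Then*

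*(i).* $$\|\hat w-w^*\|_1=O_p(\Gamma\epsilon).$$

*(ii).* $$\{(\hat w-w^*)'\Sigma_y(\hat w-w^*)\}^{1/2}=O_p\big((\|v\|+\sqrt p\,\tau)\epsilon+\Gamma\epsilon^2\big).$$

**Remarks.** 1. Theorem 3 of CF separates the binding and nonbinding cases by a margin. Under Assumption 3(a) we need no margin for any constraint. Under 3(b) we need none outside $N$.

2. If $bq^2<1$, then $\Lambda(v)=\|v\|_1$. All mandates covered by the theorem with $\|v\|_1+p\tau=O(1)$ then have error $O_p(\epsilon)$, as CF suggest. For $\bar s=11$ this regime consists of condition numbers below 4.

3. By the triangle inequality, part (ii) bounds the errors in out-of-sample volatility and TE. If $\mu'\Theta\mu=O(1)$, it also bounds the error in expected return. Under Assumption 3(a) with $\|v\|_1+p\tau=O(1)$, the bound tends to zero once $r^\theta\ln p=o(T)$.

## 4 A Lower Bound for Exclusions and Caps

The factor $\Lambda(v)$ is necessary. In the next theorem the mandate is given, and only the distribution varies.

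**Theorem 2.** *Let Assumption 4 hold. Take any mandate with $r\le p/4$ and $\sup I_j\le m_j$ for all $j\in R$. For all large $p$ and every estimator $\tilde w$,*
$$\sup\ \Pr\big(\|\tilde w-w^*\|_1\ge c\,\Lambda(v)\,\epsilon\big)\ge c,$$
*where the supremum is over distributions that satisfy Assumptions 1, 2 and 3(a). This remains true if $B$, $\mu$ and $\Sigma_f$ are known.*

**Remarks.** 1. For these mandates the minimax rate is $\Lambda(v)\sqrt{\ln p/T}$ whenever $bq^2\neq1$ and $p\tau=O(\Lambda(v))$. The last condition holds if $\tau=0$. It also holds on the scale of CF if $\|v\|_1\ge c$.

2. Let $\theta>0$, $\|v\|_1\asymp1$ and $|v|_{(i)}\propto i^{-a}$. Then $\Lambda(v)$ has the following order.

| $0\le a<1-\theta$ | $a=1-\theta$ | $1-\theta<a<1$ | $a=1$ | $a>1$ |
|---|---|---|---|---|
| $1$ | $\ln r$ | $r^{a+\theta-1}$ | $r^\theta/\ln r$ | $r^\theta$ |

Exclusions from an equally weighted index, the benchmark in the simulations of CF, do not slow the rate. Exclusions from a concentrated index can slow it by a power of $r$.

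3. In the last column, consistent weights require $r^{2\theta}\ln p=o(T)$. Compared with Remark 3 after Theorem 1, this gives a range of sample sizes in which the risk of $w^*$ can be matched but its weights cannot be estimated.

## 5 TE with Short-Sale Constraints

A long list is not needed if short sales are banned. Let $p=4(1+b+\dots+b^L)$ with $L\to\infty$, and let $R_0=\{1,\dots,p/4\}$. Consider the benchmark
$$m_1=\tfrac14,\qquad m_j=0\ \ (2\le j\le p/4),\qquad m_j=1/p\ \ (j>p/4).$$
Let $p\tau=O(1)$, and consider two mandates.

- **Mandate A:** $w_j=0$ for each $j\in R_0$.
- **Mandate B:** $w_1=0$, and $w_j\ge0$ for all $j$.

**Theorem 3.** *(i). Let $bq^2>1$ and let Assumption 4 hold. Under Mandate B, the weights can be estimated consistently in $\ell_1$, uniformly under Assumptions 1, 2 and 3(b), if and only if $p^{2\theta}\ln p/T\to0$. In that case the minimax rate is $p^\theta\epsilon$.*

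*(ii). Let $b=2$ and $\ln p=O(\ln T)$. There is a family of Gaussian distributions, with an intercept, that satisfies Assumptions 1–6 and 8 of CF with $K=1$, $\bar s=4$, $r_T=\ln^2p$, restricted set $R_0$ and $\omega=-1/4$. Under either mandate, for all large $p$, every estimator satisfies*
$$\sup\ \Pr\Big(\|\tilde w-w^*\|_1\ge c\min\Big\{1,\sqrt{\frac{p\ln p}{T}}\Big\}\Big)\ge c,$$
*where the supremum is over this family.*

**Remarks.** 1. In CF, $r_T$ bounds the order of $\mathrm{Eigmax}(\Sigma_u)$ and is allowed to grow. Their weight constraint with $\omega=-1/4$ is $\sum_{j\in R_0}w_j=0$, and their stated rate for it is $O(T^{-1/2}\ln^{9/2}T)$ in this example. Requiring each term of the sum to vanish rules out uniform consistency for $T=O(p\ln p)$, and in particular for $p>T$.

2. Mandate B addresses Remark 6 after Theorem 3 of CF. Under their assumptions on returns, no method can extend their $p>T$ result for weights to all long-only mandates. Leverage is not the cause, since $\|w^*\|_1=1$ throughout the family.

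## 6 Conclusion and Discussion

For stock-by-stock exclusions and caps, the statistical cost is governed by the index $\Lambda(v)$. Given $\bar s$ and $q$, it can be computed from the mandate alone. Our upper bounds assume independent Gaussian data and fixed $K$, $\bar s$ and $q$. We have not determined the exact rate at $bq^2=1$, or for each mandate in which some restricted benchmark weights lie strictly below their caps. The lower bounds concern the least favorable error distribution, and we make no claim about the size of the effect in market data.

## Appendix

Section A.1 contains five lemmas. Sections A.2–A.4 prove Theorems 1–3.

### A.1 Preliminary Lemmas

Assumptions 1, 2 and 4 hold in this section, and $bq^2\ne1$. Note that $\epsilon\ln^2p=O(1)$.

Join $i\ne j$ by an edge if $\Omega_{ij}\ne0$, and let $\rho$ be the graph distance. Degrees are at most $b+1$. Call a matrix *local* if it vanishes outside the edges and the diagonal. A local matrix $Y$ has operator norm at most $\bar s\|Y\|_\infty$ on both $\ell_1$ and $\ell_2$. Let $\Delta^0$ be the local matrix that agrees with $\Omega-\Omega S\Omega$ on the edges and the diagonal.

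**Lemma A.1.** *With probability approaching one,*
$$\|\hat B-B\|_\infty+\|\hat\mu-\mu\|_\infty+\|\hat\Sigma_f^{-1}-\Sigma_f^{-1}\|\le C\epsilon,$$
*and $\Delta:=\hat\Omega-\Omega=\Delta^0+\Delta^1+\Delta^2$, where all terms are local,*
$$\|\Delta^0\|_\infty+\|\Delta^1\|_\infty\le C\epsilon,\qquad\|\Delta^2\|_\infty\le C\epsilon^2,$$
*and $\Delta^1$ is supported on edges with $|\Omega_{ij}|\le4\lambda$.*

**Proof.** The first bound follows from Gaussian tail bounds and a union bound. The matrix $S$ is distributed as an average of $T-K-1$ independent copies of $u_tu_t'$. By Bernstein's inequality, all entries of $S-\Sigma_u$, $S\Omega-I$ and $\Omega S\Omega-\Omega$ are at most $\lambda$ in absolute value, with probability approaching one.

On this event the column $\Omega_j$ is feasible, so $\|\tilde\Omega_j\|_1\le\|\Omega_j\|_1\le C$. With $Y=\tilde\Omega-\Omega$,
$$Y_j=\Omega(S\tilde\Omega_j-\iota_j)+(I-\Omega S)\tilde\Omega_j,$$
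so $\|Y_j\|_\infty\le C\epsilon$. Since $\|\tilde\Omega_j\|_1\le\|\Omega_j\|_1$, the $\ell_1$ norm of $Y_j$ off the support of $\Omega_j$ is at most its norm on that support. Hence $\|Y_j\|_1\le C\epsilon$. Next,
$$\check\Omega-\Omega=(\Omega-\Omega S\Omega)+Y'(I-S\Omega)+(I-\Omega S)Y-Y'SY.$$
The last three terms have entries $O(\epsilon^2)$, and their local part is $\Delta^2$. Thresholding therefore removes every non-edge. Any edge it removes has $|\Omega_{ij}|\le4\lambda$, and there we set $\Delta^1_{ij}=-\check\Omega_{ij}$. The thresholded matrix is within $C\epsilon$ of $\Omega$ in spectral norm, so it is positive definite. **Q.E.D.**

Call $(d,x)$ *admissible* if, for every $j$,
$$m_j+d_j\in I_j\quad\text{and}\quad x_j(t-m_j-d_j)\ge0\ \text{ for all }t\in I_j.$$
Then $x_j=0$ whenever $m_j+d_j$ is interior to $I_j$. The pair $(v,0)$ is admissible. Adding the defining inequalities of two admissible pairs gives
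$$(\tilde x_j-x_j)(\tilde d_j-d_j)\le0\quad\text{for every }j.\tag{A.1}$$
For positive definite $Q$, let $\mathcal G(Q)$ consist of the matrices $(Q_{UU}+D)^{-1}$, padded with zeros, where $U\subset R$ and $D$ is diagonal and nonnegative. Their spectral norms are at most $1/\mathrm{Eigmin}(Q)$.

**Lemma A.2.** *(i). For every vector $a$ there is a unique admissible pair with $d=Qx+a$.*

*(ii). If two admissible pairs satisfy $\tilde d-d=Q(\tilde x-x)+a$, then $\tilde x-x=-Ga$ for some $G\in\mathcal G(Q)$ with $U=\mathrm{supp}(\tilde x-x)$.*

*(iii). For $G\in\mathcal G(Q)$ and every $a$, we have $a'(Q-QGQ)a\ge\mathrm{Eigmin}(Q)\|a_{U^c}\|^2$.*

**Proof.** The conditions in (i) characterize the projection of $a$ onto $\prod_j(I_j-m_j)$ in the metric $Q^{-1}$. For (ii), take $D_{jj}=-(\tilde d_j-d_j)/(\tilde x_j-x_j)$, which is nonnegative by (A.1). In (iii), the form is smallest when $D=0$. It is then given by the Schur complement of $Q_{UU}$, whose eigenvalues are at least $\mathrm{Eigmin}(Q)$. **Q.E.D.**

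Fix $\eta\in(0,1/4]$ with $b^{2\eta}\le1+1/b$.

**Lemma A.3.** *There is a constant $\eta_0>0$ with the following property. Let $\mathcal W$ be a possibly empty set of edges with $|\Omega_{ij}|\le\eta_0$, and let $F$ be a set of vertices containing their endpoints. Let $\psi\in\mathbb R^p$ satisfy*

- *$|\psi_i-\psi_j|\le3$ on $\mathcal W$;*
- *$|\psi_i-\psi_j|\le1$ on all other edges;*
- *$|\psi_i-\psi_j|\le1-\eta$ on the edges outside $\mathcal W$ that meet $F$.*

*With $W=\mathrm{diag}(q^{-\psi_i})$, for every $x$,*
$$x'W^2\Omega x\ge c\|(Wx)_F\|^2.\tag{A.2}$$
*Moreover, if $G\in\mathcal G(\Omega)$ and $a$ is supported on $F$, then*
$$\|(WGa)_F\|\le C\|Wa\|.\tag{A.3}$$

**Proof.** Write $q=e^{-\beta}$ and $\Omega=2q(\cosh\beta\,I-A)$. Assumption 2 gives $\|A\|\le1$. With $\xi=Wx$, symmetry yields
$$\frac{x'W^2\Omega x}{2q}=\cosh\beta\,\|\xi\|^2-\sum_{i,j}\cosh\{\beta(\psi_i-\psi_j)\}A_{ij}\xi_i\xi_j.$$
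For $|t|\le1$ we have the Fourier expansion
$$\cosh(\beta t)=\sum_{n\in\mathbb Z}(-1)^nc_ne^{\mathrm i\pi nt},\qquad c_n=\frac{\beta\sinh\beta}{\beta^2+\pi^2n^2},\qquad\sum_nc_n=\cosh\beta.$$
Replace the hyperbolic cosine in the double sum by this series, and call the resulting right side $\mathcal Q$. Only the terms from $\mathcal W$ change, by at most $C\eta_0\|\xi_F\|^2$ in total. Put $\xi^{(n)}_j=e^{\mathrm i\pi n\psi_j}\xi_j$. Since $I\pm A\succeq\frac12(I\pm A)^2$,
$$\mathcal Q=\sum_nc_n\,\xi^{(n)*}\{I-(-1)^nA\}\xi^{(n)}\ge\frac12\sum_i\sum_nc_n|\gamma_{in}|^2,$$
where
$$\gamma_{in}=\xi_i-\sum_jA_{ij}\xi_je^{\mathrm i\pi n(1+\psi_j-\psi_i)}.$$

Let $\chi(t)=\sum_n\chi_ne^{\mathrm i\pi nt}$ be the function of period 2 that equals $(1-|t|/\eta)_+$ on $[-1,1]$. Its coefficients are $O((1+n^2)^{-1})$, so $\sum_n\chi_n^2/c_n\le C$. It vanishes on $[\eta,2-\eta]$. Hence, for $i\in F$,
$$\sum_n\chi_n\gamma_{in}=\xi_i-\sum_{j:\{i,j\}\in\mathcal W}A_{ij}\,\chi(1+\psi_j-\psi_i)\,\xi_j.$$
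The Cauchy–Schwarz inequality now gives $\mathcal Q\ge c(1-C\eta_0)^2\|\xi_F\|^2$. This proves (A.2) for small $\eta_0$.

If $x=Ga$, then $x_i(\Omega x)_i\le x_ia_i$ for every $i$. Thus $c\|(Wx)_F\|^2\le\|(Wx)_F\|\,\|Wa\|$, which is (A.3). **Q.E.D.**

Let $a$ be supported on a set $U_0$, and write $\rho_i=\rho(i,U_0)$. Taking $\mathcal W=\emptyset$ and
$$\psi_i=\min\{(\rho_i-1)_+,(k-2)_+\},\qquad F=U_0\cup\{i:\rho_i\ge k\}\tag{A.4}$$
recovers the Demko–Moss–Smith decay, uniformly over $G\in\mathcal G(\Omega)$:
$$\|(Ga)_{\{\rho_i\ge k\}}\|\le Cq^k\|a\|.\tag{A.5}$$

**Lemma A.4.** *Let $G,G_1\in\mathcal G(\Omega)$ and $\hat G\in\mathcal G(\hat\Omega)$. Let $Y,Y_1$ be local with entries bounded by one. Then (i) holds, and (ii) and (iii) hold on the event of Lemma A.1 for large $p$.*

*(i). $\|Gv\|_1\le C\Lambda(v)$.*

*(ii). $\|\hat GYGv\|_1\le C\Lambda(v)\ln p$ and $\|\hat GYG_1Y_1Gv\|_1\le C\Lambda(v)\ln^2p$.*

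*(iii). $\|\hat G\Delta^1Gv\|_1\le C\epsilon\Lambda(v)$.*

**Proof.** *Step 1: reduction to sign vectors.* Let $v^{[n]}$ carry the signs of $v$ on its $n$ largest coordinates in absolute value, and vanish elsewhere. Put $a_n=|v|_{(n)}-|v|_{(n+1)}$, with $|v|_{(r+1)}=0$. Then
$$v=\sum_na_nv^{[n]},\qquad\sum_na_n\,n(r/n)^\theta\le\sum_na_n\sum_{i\le n}(r/i)^\theta=\Lambda(v).\tag{A.6}$$
With the matrices held fixed, each left side in the lemma is a seminorm of $v$. It therefore suffices to take $v$ to be a sign vector on a set $U_0$ of size $n$, with $n(r/n)^\theta$ in place of $\Lambda(v)$.

Let $L=\lceil\log_b(r/n)\rceil$ and define the norm
$$\|x\|_*=n^{-1/2}\max_{0\le k\le L}q^{-k}\|x_{\{\rho_i\ge k\}}\|.$$
At most $Cnb^k$ vertices have $\rho_i<k+1$, and $r\le nb^L$. Apply Cauchy–Schwarz on $\{k\le\rho_i<k+1\}$ for each $k<L$, and on the rest of $R$. For $x$ supported on $R$ this gives
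$$\|x\|_1\le Cn\|x\|_*\sum_{k=0}^L(q\sqrt b)^k\le Cn(r/n)^\theta\|x\|_*.\tag{A.7}$$

*Step 2: parts (i) and (ii).* By (A.5), $\|Gv\|_*\le C$, which gives (i). Locality gives $\|Yx\|_*\le C\|x\|_*$.

Split any $x$ into its restrictions to $\{\rho_i=l\}$ for $l<L$ and to $\{\rho_i\ge L\}$. By (A.5), piece $l$ contributes at most $Cq^{(k-l)_+}q^l\sqrt n\|x\|_*$ to $\|(Gx)_{\{\rho_i\ge k\}}\|$. So every member of $\mathcal G(\Omega)$ has operator norm at most $C\ln p$ for $\|\cdot\|_*$.

Let $\tilde G\in\mathcal G(\Omega)$ have the same $U$ and $D$ as $\hat G$. Then
$$\hat G=\tilde G-\hat G\Delta\tilde G.\tag{A.8}$$
Since $\epsilon\ln p\to0$, the operator norm of $\hat G$ is also at most $C\ln p$. Part (ii) follows from (A.7).

*Step 3: a second distance.* Let $\mathcal W$ be the set of all edges with $|\Omega_{ij}|\le\eta_0$. Call these edges *weak*, and let $V$ be the set of their endpoints. Give length 3 to weak edges, $1-\eta$ to other edges that meet $V$, and 1 to the rest. Let $\tilde\rho_i$ be the resulting distance from $U_0$. We claim that
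$$\#\{i:\tilde\rho_i<k+1\}\le Cnb^k.\tag{A.9}$$

Assign costs to the steps of a non-backtracking path as follows. A weak step costs 2. A non-weak step that starts in $V$ and does not follow a weak step costs $1-2\eta$. All other steps cost 1.

The cost of a path exceeds its length by at most $\eta$. Indeed, each visit to $V$ shortens each adjacent non-weak step by at most $\eta$. The shortenings next to a weak step total at most $2\eta$, which is less than the difference $3-2$ between its length and its cost. Every other visit, except one at the final vertex, is covered by the discount $2\eta$ on the next step.

After its first step, a path has at most $b$ continuations, and the sum of $b^{-\mathrm{cost}}$ over them is at most one. This is clear unless the current vertex lies in $V$ and was reached by a non-weak step. In that case one continuation is weak, so the sum is at most
$$(b-1)b^{-1+2\eta}+b^{-2}\le1.$$
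Each step costs at least $1/2$. Thus, among the paths from a given vertex with cost in $(t-\frac12,t]$, none extends another. Induction on the tree of paths, as in Kraft's inequality, bounds their total $b^{-\mathrm{cost}}$ by $b+1$. There are therefore at most $Cb^t$ of them. Summing over half-integers $t\le k+2$ and over starting points in $U_0$ proves (A.9).

*Step 4: part (iii).* Use (A.4) with $\tilde\rho$ in place of $\rho$, and add $V$ to $F$. By (A.3), $\|(WGv)_V\|\le C\sqrt n$. For large $p$ the matrix $\Delta^1$ is supported on weak edges. Hence $a=\Delta^1Gv$ is supported on $V$, and $\|Wa\|\le C\epsilon\sqrt n$. A second use of (A.3) gives
$$\|(\tilde Ga)_{\{\tilde\rho_i\ge k\}}\|\le C\epsilon\sqrt n\,q^k.$$
By (A.9), inequality (A.7) also holds with $\tilde\rho$. So $\|\tilde Ga\|_1\le C\epsilon\,n(r/n)^\theta$. By (ii), the remaining term in (A.8) contributes at most $C\epsilon^2\ln^2p\cdot n(r/n)^\theta$, which is of no larger order. **Q.E.D.**

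The next lemma controls the sampling noise when the binding set depends on that noise.

**Lemma A.5.** *Let the admissible pair $(d,x)$ and the matrix $G\in\mathcal G(\Omega)$ be nonrandom. Put $z=Gv$ and $\zeta=\Delta^0z$. Let $e$ be the unique vector for which $(d+\Omega e+\zeta,\ x+e)$ is admissible. Then $E\|e\|_1\le C\epsilon\Lambda(v)$.*

**Proof.** *Step 1.* The matrix $\Omega S\Omega$ is distributed as an average of $T-K-1$ independent outer products of $N(0,\Omega)$ vectors. Hence
$$E\zeta_i=0,\qquad E\zeta_i^2\le\frac CT\sum_{j:\rho(i,j)\le1}z_j^2.$$
The variable $\zeta_i$ uses only the Gaussian coordinates within distance one of $i$. Two sets of coordinates at distance at least two are independent. Thus $\zeta_i$ is independent of $\{\zeta_j:\rho(i,j)\ge4\}$.

We use the leave-out device familiar from Stein's method. Define $e^{(i)}$ like $e$, after setting $\zeta_j=0$ for $\rho(i,j)\le3$. Then $Ee_i^{(i)}\zeta_i=0$. By Lemma A.2(ii), $\|e-e^{(i)}\|^2\le C\sum_{\rho(i,j)\le3}\zeta_j^2$. Consequently
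$$|Ee_i\zeta_i|\le\frac CT\sum_{j:\rho(i,j)\le4}z_j^2.$$

*Step 2.* By (A.1), $e_i(\Omega e)_i\le-e_i\zeta_i$. For any nonempty set $F$, apply (A.2) with $\mathcal W=\emptyset$ and $\psi_i=-\min\{(\rho(i,F)-1)_+,k\}$. Take expectations and let $k\to\infty$. For some constant $C_2$,
$$\sum_{i\in F}Ee_i^2\le\frac{C_2}T\sum_jq^{2\rho(j,F)}z_j^2.\tag{A.10}$$

*Step 3.* We use the supply–demand theorem of Gale (1957). In a finite bipartite network without edge capacities, all demands can be met if every set of demand nodes requires no more than the total supply adjacent to it.

Give vertex $i$ the demand $Ee_i^2$. For each $j$ and each integer $l\ge0$, create a supply $C_2T^{-1}(1-q^2)q^{2l}z_j^2$, available within distance $l$ of $j$. For each $j$, the supplies with $l\ge p$ can be merged, so the network is finite. The condition of the theorem is exactly (A.10). We obtain nonrandom $\pi_{ij}\ge0$ with
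$$Ee_i^2=\frac{C_2}T\sum_j\pi_{ij}z_j^2,\qquad\sum_{i:\rho(i,j)\ge l}\pi_{ij}\le q^{2l}.$$
Since $e$ is supported on $R$, it follows that $E\|e\|_1\le CT^{-1/2}\mathcal N(v)$, where
$$\mathcal N(a)=\sum_{i\in R}\Big\{\sum_j\pi_{ij}(Ga)_j^2\Big\}^{1/2}.$$
With $\pi$ held fixed, $\mathcal N$ is a seminorm. For a sign vector $a$ on a set $U_0$ of size $n$, (A.5) gives
$$\sum_{i:\rho_i\ge k}\sum_j\pi_{ij}(Ga)_j^2\le\sum_jq^{2(k-\rho_j)_+}(Ga)_j^2\le C(k+1)q^{2k}n.$$
By (A.7), $\mathcal N(a)\le Cn(r/n)^\theta\sqrt{\ln p}$. The result follows from (A.6). **Q.E.D.**

### A.2 Proof of Theorem 1

We work on the event of Lemma A.1. Put $\Gamma_2=\|v\|+\sqrt p\,\tau$ and $J=\mathrm{diag}(0,\Sigma_f^{-1})$. Define $\hat J$ and $\hat Z$ from the estimates in the same way.

*Step 1: the population solution.* Let $d=w^*-m$. The optimality conditions for (1) give an admissible pair $(d,x)$ and a vector $\nu\in\mathbb R^{K+1}$ with
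$$d=\Omega(x+g),\qquad g=\tau\mu-Z\nu,\qquad Z'd=J\nu.$$
Here $\nu$ stacks the budget multiplier and $\Sigma_fB'd$.

Compare $(d,x)$ with $(v,0)$. Lemma A.2 gives $x=G(v-\Omega g)$ for a nonrandom $G\in\mathcal G(\Omega)$ whose set $U$ is disjoint from $N$. With $z=Gv$ and $H=\Omega-\Omega G\Omega$,
$$d=\Omega z+Hg,\qquad(J+Z'HZ)\nu=Z'\Omega z+\tau Z'H\mu.$$
By Lemma A.2(iii) and Assumption 3, $Z'HZ\succeq cpI$. Hence, with $\gamma=\|z\|_1+p\tau$,
$$p\|\nu\|+\sqrt p\,\|g\|+\sqrt p\,\|x-z\|+\|d\|_1\le C\gamma.\tag{A.11}$$
Lemma A.4(i) gives $\gamma\le C\Gamma$. Also $\gamma/\sqrt p+\|z\|+\|d\|\le C\Gamma_2$.

*Step 2: the estimated problem with $\nu$ held fixed.* For $s\in\mathbb R^{K+1}$, let $(d(s),x(s))$ be the admissible pair with
$$d(s)=\hat\Omega\{x(s)+\tau\hat\mu-\hat Zs\}.$$
Take $\zeta$ and $e$ from Lemma A.5, and put $\tilde d=d+\Omega e+\zeta$. By Lemma A.2, $e=-G_1\Delta^0Gv$ for some $G_1\in\mathcal G(\Omega)$. Substitution gives
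$$d(\nu)-\tilde d=\hat\Omega\{x(\nu)-x-e\}+a,$$
where
$$a=(\Delta^1+\Delta^2)z+\Delta e+a_0,\qquad a_0=\Delta(x-z+g)+\hat\Omega\{\tau(\hat\mu-\mu)-(\hat Z-Z)\nu\}.$$
By (A.11), $\|a_0\|\le C\epsilon\gamma/\sqrt p$. By Lemma A.2 again, for some $\hat G\in\mathcal G(\hat\Omega)$,
$$d(\nu)-d=\Omega e+\zeta+a-\hat\Omega\hat Ga.$$
Parts (ii) and (iii) of Lemma A.4, and Cauchy–Schwarz for $a_0$, give
$$\|\hat Ga\|_1\le C(\epsilon+\epsilon^2\ln^2p)\Lambda(v)+C\epsilon\gamma\le C\epsilon\Gamma.$$
Lemma A.5 and locality control the other terms in $\ell_1$. Spectral norm bounds control all terms in $\ell_2$. Therefore
$$\|d(\nu)-d\|_1=O_p(\epsilon\Gamma),\qquad\|d(\nu)-d\|\le C\epsilon\Gamma_2.\tag{A.12}$$

*Step 3: the estimated multipliers.* Let $\Phi(s)=\hat Js-\hat Z'd(s)$. The optimality conditions for $\hat w$ give $\hat\nu$ with $\Phi(\hat\nu)=0$ and $\hat w-m=d(\hat\nu)$. By (A.11) and (A.12),
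$$\|\Phi(\nu)\|\le C\|d(\nu)-d\|_1+C\epsilon\gamma=O_p\big(\epsilon\min\{\Gamma,\sqrt p\,\Gamma_2\}\big).\tag{A.13}$$
For any $s_1,s_2$, Lemma A.2 gives
$$d(s_1)-d(s_2)=-(\hat\Omega-\hat\Omega\hat G\hat\Omega)\hat Z(s_1-s_2)$$
for some $\hat G\in\mathcal G(\hat\Omega)$ with $U=\mathrm{supp}\{x(s_1)-x(s_2)\}$. Thus
$$\|d(s_1)-d(s_2)\|\le C\sqrt p\,\|s_1-s_2\|,\tag{A.14}$$
$$(s_1-s_2)'\{\Phi(s_1)-\Phi(s_2)\}\ge c\|\hat Z_{U^c}(s_1-s_2)\|^2.\tag{A.15}$$
Under Assumption 3(a) we have $N\subset U^c$, so (A.15) yields
$$p\|\hat\nu-\nu\|\le C\|\Phi(\nu)\|.\tag{A.16}$$

Under Assumption 3(b), let $s$ lie on the segment from $\nu$ to $\hat\nu$, at distance $\min\{\|\hat\nu-\nu\|,c_1/p\}$ from $\nu$. For $j\in N$, $x_j(s)\ne0$ implies $|d_j(s)-d_j|\ge1/(C_0p)$, and the same holds at $\nu$. By (A.12), (A.14) and $\Gamma\epsilon\to0$, the set $U$ for the pair $(s,\nu)$ satisfies
$$|U\cap N|\le Cp\{c_1+o_p(1)\}.$$
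The rows of $\hat Z$ are bounded. So for a small constant $c_1$ we have $\hat Z_{U^c}'\hat Z_{U^c}\succeq cpI$ with probability approaching one. Since $\Phi$ is monotone and $\Phi(\hat\nu)=0$, we also have $(s-\nu)'\Phi(s)\le0$. Now (A.15) gives $p\|s-\nu\|\le C\|\Phi(\nu)\|=o_p(1)$. Hence $s=\hat\nu$ and (A.16) holds, with probability approaching one.

Combining (A.12)–(A.14) with (A.16) proves (i). It also gives $\|\hat w-w^*\|=O_p(\epsilon\Gamma_2)$.

*Step 4: risk.* It remains to bound the factor exposure of the error. We have
$$Z'(\hat w-w^*)=(\hat J\hat\nu-J\nu)-(\hat Z-Z)'d-(\hat Z-Z)'(\hat w-w^*).$$
The first term is $O_p(\epsilon\Gamma_2)$ by (A.11), (A.13) and (A.16). The second is the least squares error in the regression of $d'y_t$ on the factors, so it is $O_p(\|d\|/\sqrt T)$. The third is $O_p(\epsilon^2\Gamma)$ by (i). Since $\|\Sigma_u\|$ and $\|\Sigma_f\|$ are bounded, (ii) follows. **Q.E.D.**

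### A.3 Proof of Theorem 2

For use in Section A.4, the construction allows $q=1$ and any $0<\delta\le\epsilon/3$. Number the assets so that $R=\{1,\dots,r\}$ and $|v_1|\ge\dots\ge|v_r|$. Here $v\le0$, and we may assume $v\neq0$.

*Step 1: the distributions.* If $\theta>0$, place the first assets of $R$ in breadth-first order on a complete $b$-ary tree. Its depth $L$ is the largest integer with $1+b+\dots+b^L\le r$, so $r<b^{L+2}$. Let $\mathcal L$ be its set of leaves. If $\theta=0$, use no tree, and put $L=0$ and $\mathcal L=R$.

Group the assets of $N=R^c$ into pairs $k=(k^+,k^-)$, leaving at most one over. For large $p$ there are at least $p/3$ pairs. Let $\mathcal M$ be a partial matching of leaves to pairs. With independent standard normal $\xi_j$, define
$$u_j=\frac q{\sqrt b}\,u_{\mathrm{parent}(j)}+\xi_j\ \text{ below the root of the tree},\qquad u_{k^\pm}=\pm\delta u_i+\xi_{k^\pm}\ \text{ if }(i,k)\in\mathcal M,$$
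and $u_j=\xi_j$ otherwise.

Thus $u=qMu+\xi$ for a matrix $M$ whose columns have disjoint supports and, for large $p$, norms at most one. So $M'M$ is diagonal and $\|M\|\le1$. The matrix $\Omega=(I-qM)'(I-qM)$ has at most $b+2=\bar s$ nonzero entries per row, and its eigenvalues lie in $[(1-q)^2,(1+q)^2]$.

The covariance matrix $\Sigma$ of $u_R$ does not depend on $\mathcal M$, and its entries lie in $[0,2]$. The sum of the errors at depth $l$ equals $q\sqrt b$ times the sum at depth $l-1$, plus independent noise of variance $b^l$. By symmetry, an asset $j$ at depth $l$ therefore satisfies
$$\sum_{i\in\mathcal L}\Sigma_{ji}=(q\sqrt b)^{L-l}\sum_{n=0}^lq^{2n}\le(L+1)(q\sqrt b)^{L-l}.\tag{A.17}$$

Take $\mu=1_p$ and $f_t\sim N(0,I)$. Divide the pairs as evenly as possible into $K+1$ groups, with loadings $2\iota_1,\dots,2\iota_K$ and $0$. Give every remaining asset the average loading $\bar B$ of the paired assets. For $q<1$, Assumptions 1, 2 and 3(a) hold.

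*Step 2: the optimal portfolio.* Let $P$ be the coordinate projection onto the matched leaves. We have
$$\Omega_{NN}=I,\qquad\Omega_{RN}1_N=0,\qquad\Omega_{RR}=\Sigma^{-1}+2\delta^2P.$$
The last matrix is positive definite with nonpositive off-diagonal entries, so its inverse is entrywise nonnegative. Put
$$t=\Omega_{RR}^{-1}|v_R|\ge0,\qquad\bar d=\|v\|_1/|N|.$$
Let $d=\Omega g$, where $g_R=-t$ and $g_N=\bar d\,1_N$. Then $d_R=v_R$, any unpaired asset of $N$ has $d_j=\bar d$, and
$$d_{k^\pm}=\bar d\pm h_k,\qquad h_k=\begin{cases}\delta t_i&\text{if }(i,k)\in\mathcal M,\\0&\text{if }k\text{ is unmatched}.\end{cases}\tag{A.18}$$
It follows that $1_p'd=0$, $B'd=0$ and $\Sigma_yd=g$. The vector $g-\bar d\,1_p$ vanishes on $N$. It is nonpositive on $R$, where each weight is at its cap. The mean term in (1) is constant on the feasible set. Hence $w^*=m+d$ for every $\tau$.

Let $t^0=\Sigma|v_R|$. Define $h^0$ as in (A.18) with $t^0$ in place of $t$, and put $\bar h=\delta\sum_{i\in\mathcal L}t_i^0$. Since
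$$t=t^0-2\delta^2\Sigma Pt,\tag{A.19}$$
we have $0\le t\le t^0$. By (A.17), for every matching,
$$\|h-h^0\|_1\le2\delta^2(L+1)\bar h=o(\bar h).\tag{A.20}$$

If $\theta=0$, then $\bar h=\delta\Lambda(v)$. If $\theta>0$, tree asset $j$ has depth at most $1+\log_bj$. By (A.17) it contributes at least $c\delta|v_j|(r/j)^\theta$ to $\bar h$. These terms decrease in $j$, and the tree contains at least $r/b^2$ assets. In both cases
$$\bar h\ge c\,\delta\Lambda(v).\tag{A.21}$$

*Step 3: the Bayes risk.* Give $\mathcal M$ prior probability proportional to $p^{-|\mathcal M|}$. Given the assignments of the other leaves, each leaf has at least $p/12$ available pairs. So it is matched with probability at least $1/13$, and $E\|h^0\|_1\ge\bar h/13$.

Only $\mathcal M$ is unknown, so the errors are observed. The likelihood relative to the empty matching is $\prod_{(i,k)\in\mathcal M}\ell_{ik}$, where
$$\ell_{ik}=\exp\sum_{s=1}^T\big\{\delta u_{i,s}(u_{k^+,s}-u_{k^-,s})-\delta^2u_{i,s}^2\big\}.$$
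Deleting the edge $(i,k)$ from a matching divides its posterior weight by $\ell_{ik}/p$. Hence the posterior odds that $k$ is matched are at most $p^{-1}\sum_{j\in\mathcal L}\ell_{jk}$. On the event $\mathcal E_k=\{\sum_{j\in\mathcal L}\ell_{jk}\le p\}$, zero is therefore a posterior median of $h_k^0$.

Suppose that $(i,k)\in\mathcal M$ and $j\in\mathcal L$. Integrating out $\xi_{k^\pm}$ and expanding the moment generating function of $u_iu_j$ gives
$$E(\ell_{jk}\mid\mathcal M)=\big(Ee^{2\delta^2u_iu_j}\big)^T\le\exp(2T\delta^2\Sigma_{ij}+CT\delta^4)\le\{1+o(1)\}(1+\Sigma_{ij}\sqrt p).$$
The last inequality uses $2T\delta^2\le\frac14\ln p$, $0\le\Sigma_{ij}\le2$, convexity, and $T\delta^4\to0$. By (A.17) and Markov's inequality,
$$\Pr(\mathcal E_k^c\mid\mathcal M)\le\{1+o(1)\}\frac{p/4+(L+1)\sqrt p}{p}\le\frac12.$$
Thus every estimator $\tilde h$ satisfies
$$E\|\tilde h-h^0\|_1\ge\sum_kE\big(h_k^01_{\mathcal E_k}\big)\ge\tfrac12E\|h^0\|_1\ge\bar h/26.\tag{A.22}$$

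*Step 4: a probability bound.* We always have $\|h^0\|_1\le\bar h$. Replacing $\tilde h$ by zero when $\|\tilde h\|_1>2\bar h$ does not increase the loss, and it bounds the loss by $3\bar h$. Applying (A.22) to this modified estimator gives
$$\Pr(\|\tilde h-h^0\|_1\ge\bar h/52)\ge1/156.$$
Given $\tilde w$, take $\tilde h_k=\frac12\{(\tilde w-m)_{k^+}-(\tilde w-m)_{k^-}\}$. Then $\|\tilde w-w^*\|_1\ge2\|\tilde h-h\|_1$. By (A.20), for large $p$,
$$\max_{\mathcal M}\Pr\big(\|\tilde w-w^*\|_1\ge\bar h/52\mid\mathcal M\big)\ge1/156.\tag{A.23}$$
Take $\delta=\epsilon/3$ and use (A.21). **Q.E.D.**

### A.4 Proof of Theorem 3

Apply the construction of Section A.3 to Mandate A. The tree fills $R_0$, $v=-\iota_1/4$ and $\bar d=1/(3p)$. At depth $l$ we have $t_j^0=\frac14(q/\sqrt b)^l$. Let $t_*\asymp p^{\theta-1}$ be the value at the leaves, and choose
$$\delta=\min\{\epsilon/3,\ 1/(2pt_*)\}.$$
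Then $|h_k|\le1/(2p)$ and
$$\bar h=\delta b^Lt_*\ge c\min\{1,p^\theta\epsilon\}.\tag{A.24}$$
By (A.17) and (A.19), for every $j\in R_0$ and large $p$,
$$t_j\ge\{1-2\delta^2(L+1)\}t_j^0\ge t_*/2>\bar d,$$
where the last inequality uses $\theta>0$.

Now replace $u_1$ by $-u_1$, leaving all other errors unchanged. This preserves the eigenvalues and the sparsity of $\Omega$, and the information in the data. In Step 2 of Section A.3, it changes $h$ to $-h$, and it changes $g_j$ to $+t_j$ for $j\in R_0\setminus\{1\}$.

The resulting portfolio is zero on $R_0$ and at least $1/(2p)$ elsewhere. It is optimal under Mandate A, because $g$ is constant off $R_0$. It is also optimal under Mandate B, because $g_j-\bar d>0$ at every binding short-sale constraint. Hence (A.23) and (A.24) hold for both mandates.

**Proof of (i).** These distributions satisfy Assumptions 1, 2 and 3(b), which gives the lower bound $c\min\{1,p^\theta\epsilon\}$. Under Mandate B all $p$ assets are restricted, so $\Gamma=p^\theta/4+O(1)$. When $p^\theta\epsilon\to0$, Theorem 1 gives the matching upper bound. **Q.E.D.**

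**Proof of (ii).** Take $b=2$, $K=1$ and $q=1$, so that $\theta=1/2$. The lower bound follows from (A.23) and (A.24). It remains to check the assumptions of CF.

The data are i.i.d. Gaussian with bounded variances and loadings, and $B'B/p\to7/4$. Since $\|M\|\le1$ and $M^{L+2}=0$, the eigenvalues of $\Sigma_u$ lie in $[1/4,(L+2)^2]$. With $\ln p=O(\ln T)$, this verifies their Assumptions 1–6 for $r_T=\ln^2p$. Their rate $l_T$ is $O(T^{-1/2}\ln^{9/2}T)$, which gives their Assumption 8(i).

Write $B=\bar B1_p+s$, where $\bar B\to1$. The vectors $1_{R_0}$, $1_N$ and $s$ are orthogonal in the inner product defined by $\Omega$. Their squared norms $a_1,a_2,a_3$ in that inner product are all of order $p$. For $a_1$, this holds because each tree asset of depth at least two contributes $(1-2^{-1/2})^2$. Put
$$\varrho=\frac{1+a_3}{1+\bar B^2(a_1+a_2)+a_3}\ge c.$$
The Sherman–Morrison formula gives
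$$1_p'\Theta1_p=(a_1+a_2)\varrho,\qquad1_{R_0}'\Theta1_p=a_1\varrho,\qquad1_{R_0}'\Theta1_{R_0}\ge a_1\varrho.$$
Since $\mu=1_p$, Assumption 8(ii) holds. In the notation of CF, $w_k\ge1$ and $w_a=a_1/(a_1+a_2)\le1-c$. This gives 8(iii) for any fixed nonzero $\kappa$.

Finally, their portfolio $w_R^*$ has mean one, and $\|w_R^*-m\|_1\ge1/4$. It minimizes TE subject to the aggregate constraint. The deviation $\frac14(1_N/|N|-1_{R_0}/|R_0|)$ from $m$ meets that constraint and has zero factor exposure. So the squared TE of $w_R^*$ is $O(\ln^2p/p)$. The benchmark has variance at least $\bar B^2$, and therefore the variance of $w_R^*$ is bounded away from zero. This gives 8(iv). **Q.E.D.**
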